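# The exponent 2/3 for the probability maximizing shortest path problem: extreme points and a conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability maximizing shortest path problem with independent normal arc lengths, in the case that some path meets the time budget in expectation. If the data are integers and every path has mean and variance at most $W$, an optimum lies among the $O(W^{2/3})$ extreme points of the mean–variance polygon. We show that no polynomial factor in the number $n$ of nodes can lower this exponent: for every $\epsilon>0$, there are acyclic graphs with $W^{o(1)}$ nodes and at least $W^{2/3-\epsilon}$ extreme points. The same construction shows that an exact algorithm running in time $n^{O(1)}W^{2/3-\epsilon}$ would decide the satisfiability of Boolean formulas exponentially faster than exhaustive search. Both results extend to means at most $W^\alpha$ and variances at most $W^\beta$, with exponent $\min\{\alpha,\beta,(\alpha+\beta)/3\}$. Unless formula satisfiability admits such a speed-up, the exponent of the budget in the pseudo-polynomial algorithm of Lee, Joung and Lee is therefore optimal.

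*Keywords:* Combinatorial optimization, Probability maximization, Parametric shortest path, Pseudo-polynomial algorithm, Lattice polygon

## 1. Introduction

Let $G=(V,A)$ be a directed graph with $n$ nodes, $m$ arcs, a source $s$ and a destination $t$. The arc lengths are independent normal random variables with means $\mu_a\ge0$ and variances $\sigma_a^2$. The probability maximizing shortest path problem (PSP) asks for a simple $s$-$t$ path whose length is most likely to stay within a budget $b$. Writing $\mu(P)$ and $\sigma^2(P)$ for the mean and variance of a path $P$, we have to attain

$$z^*=\max_P\ (b-\mu(P))/\sigma(P).$$

As in Lee et al. (2022), PSP-1 denotes the case in which some path has $\mu(P)\le b$, and PSP-1($p$) is its restriction to $p$ distinct arc variances.

Lee et al. (2022) solve PSP-1 with integer means in time $O(mnb)$, and PSP-1($p$) in time $O(mn^{p+1})$. They also give an approximation scheme whose running time is sublinear in the inverse accuracy. This suggests asking how far below linear the dependence of an *exact* algorithm on the magnitude of the data can be pushed.

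Fix positive rationals $\alpha$ and $\beta$. We call an instance *$W$-bounded* if its data are integers, $b\le W^\alpha$, and every simple $s$-$t$ path satisfies $\mu(P)\le W^\alpha$ and $\sigma^2(P)\le W^\beta$. Put

$$\tau=\min\{\alpha,\ \beta,\ (\alpha+\beta)/3\}.$$

The basic case is $\alpha=\beta=1$, where $\tau=2/3$. The *extreme points* of an instance are the vertices of

$$\operatorname{conv}\{(\mu(P),\sigma^2(P)):P\text{ a simple }s\text{-}t\text{ path}\}+\mathbb R^2_+ .$$

Their number $K$ is also the number of linear pieces of the parametric shortest path problem with arc lengths $\lambda\mu_a+\sigma_a^2$, $\lambda>0$.

Nikolova et al. (2006) solve PSP-1 by listing the extreme points. Gusfield (1980) showed that $K\le n^{\log n+O(1)}$, and Carstensen (1983) gave examples with $K=n^{\Omega(\log n)}$. Mulmuley & Shah (2001) obtained such examples with data of $O(\log^3n)$ bits, and Gajjar & Radhakrishnan (2019) made them planar. In terms of $W$, these results guarantee $\exp(\Omega((\log W)^{2/3}))$ extreme points, which is less than any positive power of $W$.

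The bound of Jarník (1926) for convex lattice polygons gives $K=O(W^{2/3})$ in the basic case. A chain with one two-way choice for each edge of his extremal polygon attains it. That graph has $\Theta(W^{2/3})$ nodes, however, so it does not exclude a bound such as $n^{O(1)}W^{1/2}$.

On the side of running times, Abboud et al. (2019) reduced satisfiability to the resource constrained shortest path problem, which is the subroutine in the exact algorithms of Lee et al. (2022). This gives no lower bound for PSP-1, which can be solved without that subroutine. Our bounds on running time use the following assumption. Algorithms are deterministic, and those for PSP-1 operate on words of $O(\log(nW))$ bits.

**Formula hypothesis.** *There is no $\eta>0$ for which the satisfiability of Boolean formulas with $\nu$ variables and size $L$ can be decided in time $2^{(1-\eta)\nu}L^{O(1)}$.*

It is implied by the same statement for CNF formulas of unbounded clause width (Cygan et al., 2016). That statement remains open after the recent refutations of the exponential time hypothesis for bounded width (MIT Hardness Group et al., 2026).

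Table 1: Bounds for PSP-1 with $\alpha=\beta=1$

| Reference | Extreme points | Exact running time |
|---|---|---|
| Jarník (1926) | $O(W^{2/3})$, attained with $n=\Theta(W^{2/3})$ | – |
| Gusfield (1980); Nikolova et al. (2006) | $n^{O(\log n)}$ | $n^{O(\log n)}$ |
| Mulmuley & Shah (2001); Gajjar & Radhakrishnan (2019) | $\exp(\Omega((\log W)^{2/3}))$ with $n=W^{o(1)}$ | – |
| Lee et al. (2022) | – | $O(mnW)$ |
| This paper | at least $W^{2/3-\epsilon}$ with $n=W^{o(1)}$ | not $n^{O(1)}W^{2/3-\epsilon}$ (†) |

(†): Under the formula hypothesis.

Table 1 places the following contributions next to the earlier results.

- Without any hypothesis, we construct acyclic $W$-bounded instances with at least $W^{\tau-\epsilon}$ extreme points and $\exp(O(\sqrt{\log W}(\log\log W)^2))$ nodes (Theorem 1). The exponent $\tau$ is best possible. By Gusfield's bound, so is the number of nodes, up to the factor $O((\log\log W)^2)$ in its exponent.
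- Listing the extreme points solves $W$-bounded instances of PSP-1 in time $O((m+n\log n)W^\tau)$ (Proposition 2). Under the formula hypothesis, no algorithm saves a power of $W$, for any fixed polynomial relation between $m$ and $W$ (Theorem 2).
- Under the same hypothesis, PSP-1 with integer data cannot be solved in time $b^{1-\epsilon}$ times a polynomial in the input length. Nor can PSP-1($p$) with $p\ge2$ be solved in time $O(n^{p-\epsilon})$ (Corollary 1).

Section 2 records the upper bounds. Section 3 contains the construction and the lower bounds, and Section 4 lists open questions. Three proofs are placed in the Appendix.

## 2. Extreme Points and an Exact Algorithm

This section combines known arguments. The first is the counting argument of Jarník (1926), applied to a rectangle.

**Proposition 1.** *A $W$-bounded instance has $O(W^\tau)$ extreme points.*

*Proof.* Consecutive extreme points differ by $K'=K-1$ distinct vectors $(x,-y)$ with positive integers $x,y$. The values $x$ sum to at most $W^\alpha$ and the values $y$ to at most $W^\beta$, so $K'\le\min\{W^\alpha,W^\beta\}$. If $K'>0$, at least half of the vectors satisfy both $x\le4W^\alpha/K'$ and $y\le4W^\beta/K'$. Hence $K'/2\le16W^{\alpha+\beta}/K'^2$. □

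**Proposition 2.** *A $W$-bounded instance of PSP-1 can be solved in time $O((m+n\log n)W^\tau)$.*

*Proof.* If a path of variance zero meets the budget, then the extreme point of least variance is optimal. Otherwise $0\le z^*<\infty$. The function $(x,y)\mapsto x+z^*\sqrt y$ is concave and nondecreasing, and it equals $b$ at an optimal path. It is therefore at most $b$ at some extreme point, and this point is optimal (Nikolova et al., 2006).

The method of Eisner & Severance (1976) lists all extreme points, with a path for each, by $O(K)$ shortest path computations with nonnegative lengths. Each takes time $O(m+n\log n)$ (Fredman & Tarjan, 1987). □

## 3. Lower Bounds for PSP-1

Typical vertices of Jarník's polygon lie only about $W^{-1/3}$ from the chord through their neighbours. This is far less than the error made by rounding one arc to integers, so we cannot simply round an example with real data. Instead, we approach a parabola in $r$ rounds. Each round chooses one of many short pieces of the parabola and magnifies it. For most choices, the magnified integer lattice is still dense enough for the next round. Within each round, the graph itself computes its rounding errors and cancels them exactly.

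**Parameters.** Logarithms are binary. Fix an integer $r\ge3$, and let $k$ be a multiple of $r$. Let $\varphi$ be a formula of size $L$ in $\nu=rk^2$ variables. An assignment consists of $r$ *blocks* of $\ell=k^2$ bits. Let $E$ be the least power of two with $E\ge64k2^k$, and put

$$N=2^{\ell+\ell/r},\qquad \Delta=E^{-k},\qquad g=\lceil\sqrt\nu\log^2\nu+\log L\rceil .$$

Let $W$ be an integer with

$$2N^{r+3}\le W^\tau\le2^{(1+6/r)\nu}.\tag{1}$$

Such integers exist for large $\nu$, since $N^{r+3}\le2^{(1+5/r)\nu}$. Let $U_1$ and $U_2$ be the largest powers of two not exceeding $W^\alpha/N$ and $W^\beta/N$, respectively. Then

$$\min\{U_1,\ U_2,\ (U_1U_2)^{1/3}\}\ge N^{r+2}.\tag{2}$$

Implied constants may depend on $r,\alpha,\beta$. A quantity is *small* if it is at most $2^{O(g)}$. We assume $g\le c_0\nu$ for a constant $c_0>0$ that is chosen last. Since

$$N\Delta\ge2^{\nu/r^2}(128k)^{-k}=2^{\nu/r^2-O(g)},\tag{3}$$

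we can choose $c_0$ so that $N\Delta$ exceeds each of the finitely many small bounds used below.

**Space-bounded computation.** All coefficients in the construction are dyadic rationals of $O(\nu)$ bits. A function is *easy* if each bit of its value can be computed in work space $O(g)$, with read-only access to its arguments, the parameters and $\varphi$.

Comparisons, products of two numbers, and sums of $2^{O(g)}$ numbers are easy by the school methods. A composition of a constant number of easy functions is easy, because intermediate bits can be recomputed. We also use three published results.

- A Boolean formula can be evaluated in logarithmic space (Lynch, 1977).
- Given a basis of a planar lattice with $O(\nu)$-bit entries, a multitape Turing machine can find a *reduced* basis in time $O(\nu\log^2\nu\log\log\nu)$ (Schönhage, 1991; see also Yap, 1992). This is a basis $e_1,e_2$ with $\|e_1\|\le\|e_2\|$ and $|\langle e_1,e_2\rangle|\le\|e_1\|^2/2$. Its angle thus lies between $60^\circ$ and $120^\circ$.
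- A multitape Turing machine running in time $T$, where $T$ is at least the input length, can be simulated in space $O(\sqrt{T\log T})$ (Williams, 2025).

By the last two results, finding a reduced basis is easy. So is integer division, which can be done within the same time bound.

### 3.1. Selecting a block

A *network* is a layered acyclic graph with one first and one last node, whose arcs join consecutive layers. Its *depth* is the number of layers of arcs, and a *path* always runs from the first node to the last. Each arc has a *weight*, which is a polynomial in $\lambda$ of degree at most two. The *cost* of a path is the sum of its weights. The *leading coefficient* always means the coefficient of $\lambda^2$, and $\|q\|$ is the Euclidean norm of the coefficient vector of $q$.

The first ingredient uses the three-copy recursion of Carstensen (1983) and Mulmuley & Shah (2001). We choose the weights so that the intended costs are exact squares and almost no precision is wasted. The proof is in the Appendix.

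**Proposition 3.** *There are distinct multiples $\omega_\xi\in[1,3/2]$ of $\Delta$, indexed by the blocks $\xi\in\{0,1\}^\ell$, and a network $S$ with the following properties.*

*(a) For each block $\xi$, there is a path $S_\xi$ of cost $(\lambda-\omega_\xi)^2$.*

*(b) The cost of every other path has leading coefficient 1 and is at least $\Delta^2/16$ for all real $\lambda$.*

*(c) For each bit position, the arcs of some layer carry labels 0 and 1 such that every $S_\xi$ uses an arc labelled with that bit of $\xi$.*

*(d) $S$ has $2^{O(k)}$ nodes and depth less than $2\cdot3^k$. Its weights have norm $O(1)$ and leading coefficients in $4^{-k}\mathbb Z$. The arcs, weights and labels of $S$, the numbers $\omega_\xi$, and the arcs of $S_\xi$ are easy.*

### 3.2. Magnified lattices

The weights that will give integer means and variances form the group

$$\Gamma=\{\kappa\lambda^2+(X/U_1)\lambda+Y/U_2:\ \kappa\in\mathbb R,\ X,Y\in\mathbb Z\}.$$

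For a block $\xi$, define the magnification $(T_\xi q)(\lambda)=N^2q(\omega_\xi+\lambda/N)$. It is linear and invertible, and it preserves leading coefficients. For a string $\pi=\xi^1\cdots\xi^i$ of $i$ blocks, let $T_\pi=T_{\xi^i}\circ\cdots\circ T_{\xi^1}$. Then

$$(T_\pi q)(\lambda)=N^{2i}q(\theta_\pi+\lambda/N^i),\qquad\text{where}\quad\theta_\pi=\sum_{j=1}^i\omega_{\xi^j}N^{1-j}.$$

Put $\Gamma_\pi=T_\pi\Gamma$. Its elements with leading coefficient zero form the planar lattice

$$\Lambda_\pi=\Big\{\Big(N^i\frac X{U_1},\ N^{2i}\Big(\frac{X\theta_\pi}{U_1}+\frac Y{U_2}\Big)\Big):X,Y\in\mathbb Z\Big\},\tag{4}$$

whose determinant is $N^{3i}/(U_1U_2)$. Reducing such local lattices is a known way to find lattice points near a curve; see Elkies (2000).

**Definition 1.** *A string $\pi$ of fewer than $r$ blocks is **fine** if the computed reduced basis of $\Lambda_\pi$ has $\|e_2\|\le N^{-2}$. An assignment is **good** if its prefixes of $0,1,\dots,r-1$ blocks are all fine.*

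Both properties are easy to test, and neither depends on $\varphi$.

Let $\pi$ be fine, and let $q$ have leading coefficient $\kappa$. Express the linear polynomial $q-T_\pi(\kappa\lambda^2)$ in the reduced basis, round both coordinates to nearest integers, and add back $T_\pi(\kappa\lambda^2)$. This easy operation gives a polynomial $[q]_\pi$ with leading coefficient $\kappa$ such that

$$[q]_\pi\in\Gamma_\pi,\qquad\|[q]_\pi-q\|\le N^{-2}.\tag{5}$$

The next proposition, proved in the Appendix, is where the three terms in (2), and hence the exponent $\tau$, come from.

**Proposition 4.** *(a) For $1\le i\le r$, the numbers $\theta_\pi$ of the strings of $i$ blocks lie in $[1,2]$ and differ pairwise by at least $4N^{-i}$.*

*(b) At most $2^\nu/N$ assignments are not good.*

### 3.3. Networks with lattice weights

**Definition 2.** *An **$i$-family** assigns a network $G_\pi$, possibly without arcs, to each string $\pi$ of $i$ blocks, subject to the following conditions.*

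- *All $G_\pi$ have the same layers of nodes. The number of nodes is small, and the depth $h$ is a power of two.*
- *Every weight of $G_\pi$ lies in $\Gamma_\pi$, has small norm, and has leading coefficient $1/h$.*
- *Given $\pi$ and two nodes, it is easy to decide whether they form an arc of $G_\pi$ and to compute its weight.*

We will turn an $(i+1)$-family into an $i$-family by letting the path choose the last block. The following proposition does this for one arc. Its proof, in the Appendix, embeds a space-bounded machine in a network. Abboud et al. (2016) earlier simulated space-bounded computation in reductions to sequence alignment.

**Proposition 5.** *Consider an $(i+1)$-family of depth $h$, a fine string $\pi$ of $i$ blocks, and a pair $a$ of nodes in consecutive layers. Call a block $\xi$ admissible if $a$ is an arc of $G_{\pi\xi}$. In that case let $w_\xi$ be its weight, and put $p_\xi=T_\xi^{-1}w_\xi$. There is a network $F_{\pi,a}$ with the following properties.*

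*(a) For each admissible $\xi$, some path has cost exactly $p_\xi$.*

*(b) Every path cost has leading coefficient $1/h$. It either equals $p_\xi$ for an admissible $\xi$, or is at least $2^{-O(g)}\Delta^2$ for all $\lambda$.*

*(c) The weights lie in $\Gamma_\pi$ and have small norm. Their leading coefficients are integer multiples of a fixed power of two of size $2^{-O(g)}$. The number of nodes is small, the layers do not depend on $\pi$ or $a$, and the arcs and weights are easy.*

Let $\operatorname{Crit}(G)$ be the set of path costs of a network $G$ that are nonpositive for some real $\lambda$.

**Proposition 6.** *Let $0\le i<r$. For every $(i+1)$-family, there is an $i$-family such that $G_\pi$ has no arcs if $\pi$ is not fine, and otherwise*

$$\operatorname{Crit}(G_\pi)=\bigcup_\xi T_\xi^{-1}\operatorname{Crit}(G_{\pi\xi}).\tag{6}$$

*Proof.* Let $\pi$ be fine. Take the nodes of the given family, and join every pair $a$ in consecutive layers by $F_{\pi,a}$. Proposition 5(a) gives the inclusion $\supseteq$ in (6).

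For the converse, put $\kappa=1/h$. If $w_\xi=\kappa\lambda^2+x\lambda+y$, then

$$p_\xi=\kappa\Big(\lambda-\omega_\xi+\frac x{2\kappa N}\Big)^2+\frac{y-x^2/(4\kappa)}{N^2}.$$

By (3), the square is centred within $\Delta/4$ of $\omega_\xi$. The last term is at least $-2^{O(g)}N^{-2}$.

A path of the new network consists of $h$ pieces. If one of them is of the second kind in Proposition 5(b), then the total cost is everywhere at least

$$2^{-O(g)}\Delta^2-2^{O(g)}N^{-2},$$

which is positive by (3). The same holds if two pieces have costs belonging to different blocks, because their two squares sum to at least $\kappa\Delta^2/8$. So for a cost in $\operatorname{Crit}(G_\pi)$, all pieces belong to one block $\xi$. They then correspond to a path of $G_{\pi\xi}$, which proves (6).

It remains to equalize the leading coefficients. Append arcs of weight zero until the depth $h'$ is a power of two. Let $\kappa_0=2^{-O(g)}$ be a power of two of which $1/h'$ and all leading coefficients are integer multiples. To each weight with leading coefficient $\kappa_1$, add

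$$\frac{1/h'-\kappa_1}{\kappa_0}\,[\kappa_0\lambda^2]_\pi\in\Gamma_\pi .$$

The leading coefficients along any path sum to 1, so the added terms cancel on every path. Definition 2 now follows from Proposition 5(c). □

### 3.4. Lower bounds on extreme points and running time

**Proposition 7.** *Suppose that (1) holds and $g\le c_0\nu$. In time $2^{O(g)}$, one can construct an acyclic $W$-bounded instance of PSP-1 with positive variances, and a threshold $z_0>0$ with rational square, such that:*

*(a) $z^*\ge z_0$ if and only if $\varphi$ has a good satisfying assignment;*

*(b) the number of extreme points is at least the number of good satisfying assignments.*

*For fixed $r,\alpha,\beta$, the numbers $b$ and $z_0$ depend only on $\nu$, $L$ and $W$.*

*Proof.* We start with an $r$-family of depth 1. Write an assignment as $\pi=\pi'\xi$, where $\xi$ is its last block. The single arc of $G_\pi$ is present exactly when $\pi$ is good and satisfies $\varphi$. Its weight is

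$$f_\pi=T_\xi\big[(\lambda-\omega_\xi)^2-4N^{-2}\big]_{\pi'}\in\Gamma_\pi .$$

By (5), $f_\pi=\lambda^2+x\lambda+y$ with $|x|\le1$ and $-6\le y\le-2$. Thus $f_\pi(0)<0$, and $f_\pi(\lambda)>0$ for $|\lambda|\ge4$.

Applying Proposition 6 $r$ times gives a single network $G$ with weights in $\Gamma$. It is easy, so it can be written down in time $2^{O(g)}$. The set $\operatorname{Crit}(G)$ consists exactly of the polynomials $q_\pi=T_\pi^{-1}f_\pi$ of the good satisfying assignments. These satisfy

$$q_\pi(\theta_\pi)<0,\qquad q_\pi(\lambda)>0\ \text{ if }\ |\lambda-\theta_\pi|\ge4N^{-r}.\tag{7}$$

In particular, every path cost of $G$ is positive for all $\lambda\le0$.

Let $s$ and $t$ be the first and last nodes of $G$, and delete all other nodes and all arcs that lie on no path. Write the weight of arc $a$ as $\lambda^2/h+(X_a/U_1)\lambda+Y_a/U_2$, and let $H$ be a small integer bounding all norms. The space bounds in the construction are uniform in $\varphi$, so $h$ and $H$ can be fixed from the parameters alone.

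Let $d(v)$ be the distance from $s$ to $v$ under the lengths $Y_a$. If a path exists, then $d(t)\ge1$, since all costs are positive at $\lambda=0$. Put $b=hHU_1$, and for $a=(u,v)$ put

$$\mu_a=X_a+HU_1\ge0,\qquad\sigma_a^2=h\big(Y_a+d(u)-d(v)\big)+d(t)\ge1 .$$

Every path $P$ has $h$ arcs, so $\mu(P)=b+\sum_{a\in P}X_a$ and $\sigma^2(P)=h\sum_{a\in P}Y_a$. Its cost is therefore

$$\lambda^2-\frac{b-\mu(P)}{U_1}\lambda+\frac{\sigma^2(P)}{hU_2}.\tag{8}$$

Finally, add an arc from $s$ to $t$ with mean $b$ and variance 1. The instance now belongs to PSP-1, and (8) is everywhere positive for the new path. The instance is $W$-bounded, because $2hHU_1\le NU_1\le W^\alpha$ and $h^2HU_2\le NU_2\le W^\beta$.

Put $z_0=2U_1/\sqrt{hU_2}$. The polynomial (8) has a positive root if and only if $(b-\mu(P))/\sigma(P)\ge z_0$. This proves (a).

By (7) and Proposition 4(a), $q_\pi$ is the only path cost that is negative at $\theta_\pi$. The corresponding point $(\mu(P),\sigma^2(P))$ is thus the unique minimizer of $\theta_\pi\mu(P)/U_1+\sigma^2(P)/(hU_2)$, so it is an extreme point. Different assignments give different points, which proves (b). □

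**Theorem 1.** *Fix positive rationals $\alpha,\beta$, and let $\epsilon>0$. For every sufficiently large integer $W$, there is an acyclic $W$-bounded instance of PSP-1 with at least $W^{\tau-\epsilon}$ extreme points and*

$$\exp\big(O(\sqrt{\log W}\,(\log\log W)^2)\big)$$

*nodes. The implied constant depends on $\alpha,\beta,\epsilon$.*

*Proof.* Choose $r\ge3$ with $\tau/(1+6/r)>\tau-\epsilon$. Let $k$ be the largest multiple of $r$ with $2N^{r+3}\le W^\tau$. Replacing $k$ by $k+r$ multiplies $N^{r+3}$ by $2^{O(\sqrt\nu)}$, so (1) holds for large $W$.

Let $\varphi$ be the constant true. Then $g=O(\sqrt\nu\log^2\nu)$ and $\nu=\Theta(\log W)$. Propositions 4(b) and 7 give an instance with $2^{O(g)}$ nodes and at least $2^{\nu-1}\ge W^{\tau/(1+6/r)}/2$ extreme points. □

**Theorem 2.** *Fix positive rationals $\alpha,\beta,\gamma$, and let $\epsilon>0$. If the acyclic $W$-bounded instances of PSP-1 with at most $W^\gamma$ arcs can be solved exactly in time $O(W^{\gamma+\tau-\epsilon})$, then the formula hypothesis is false.*

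*Proof.* We may assume $\epsilon<\tau$. Choose $r\ge3$ such that

$$\zeta:=(1+6/r)\big(1-\epsilon/(\gamma+\tau)\big)<1 .$$

Take a formula of size $L$ with $\nu'$ variables, where $\nu'$ is large. After adding $O(\sqrt{\nu'})$ unused variables, it has $\nu+\nu_0$ variables, where $\nu=rk^2$, $r$ divides $k$, and $\nu_0=\lfloor\gamma\nu/\tau\rfloor$. If $\log L>c_0\nu/2$, exhaustive search takes time $L^{O(1)}$. So we may assume $g\le c_0\nu$. Let $W$ be the least integer satisfying (1).

Apply Proposition 7 to each of the $2^{\nu_0}$ formulas obtained by substituting constants for the first $\nu_0$ variables. The resulting instances share $b$ and $z_0$. Identify their sources, identify their destinations, and keep one copy of the direct arc. The union is acyclic and $W$-bounded, and it has $2^{\nu_0+O(g)}$ arcs. By (1), $W^\gamma\ge2^{\nu_0+\gamma\nu/(\tau r)}$. Hence there are at most $W^\gamma$ arcs if $c_0$ is sufficiently small.

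An optimal path in the union tells us whether some satisfying assignment is good on its last $\nu$ variables. The assumed algorithm finds such a path in time

$$O\big(2^{(1+6/r)\nu(\gamma+\tau-\epsilon)/\tau}\big)=O\big(2^{\zeta(\nu+\nu_0)}\big).$$

We test the remaining assignments directly. Goodness depends only on the first $r-1$ blocks. By Proposition 4(b), the strings that are not good can therefore be listed in time $2^{\nu-\ell}\nu^{O(1)}$. We try each with all settings of the first $\nu_0$ variables.

Since $\ell=\nu/r$, the total time is $2^{(1-\eta)\nu'}L^{O(1)}$ for some $\eta>0$. □

**Corollary 1.** *Assume the formula hypothesis, and let $c,\epsilon>0$. Even on acyclic graphs, there is no exact algorithm for*

*(a) $W$-bounded PSP-1 with running time $O(n^cW^{\tau-\epsilon})$;*

*(b) PSP-1 with integer data and input length $I$, with running time $O(I^cb^{1-\epsilon})$;*

*(c) PSP-1($p$), for fixed $p\ge2$, with running time $O(n^{p-\epsilon})$.*

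*Proof.* We may assume $\epsilon<1$. For (a), apply Theorem 2 with $\gamma<\epsilon/c$. For (b), do the same with $(\alpha,\beta)=(1,2)$, so that $\tau=1$, $b\le W$ and $I=O(W^\gamma\log W)$.

For (c), take $(\alpha,\beta)=(2,1)$, so that again $\tau=1$, and take $\gamma<\epsilon/p^2$. The instances in the proof of Theorem 2 have arc variances in $\{1,\dots,W\}$. Write each variance in base $B=\lfloor W^{1/p}\rfloor+1$. Replace its arc by a chain of at most $pB$ arcs with variances in $\{1,B,\dots,B^{p-1}\}$ and with the same total mean and variance. The new graph has $O(W^{\gamma+1/p})$ nodes and arcs. Since $(\gamma+1/p)(p-\epsilon)<1$, an algorithm as in (c) would supply the speed-up used in that proof. □

## 4. Concluding Remarks

We have shown that graphs of size $W^{o(1)}$ can have as many extreme points as the lattice permits, up to a factor $W^\epsilon$. Under the formula hypothesis, the same exponent governs the exact complexity of PSP-1. The bounds concern exact solutions and do not conflict with the known approximation schemes. They also do not rely on probabilities close to 1. Dividing the means and the budget by $U_1$, and the variances by $hU_2$, preserves the optimal paths and changes the threshold to $z_0=2$.

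Several questions remain. We do not know whether the factor $(\log\log W)^2$ in Theorem 1 can be removed, or whether the graphs can be made planar without lowering the exponent. For PSP-1($p$), there are at most $n^p$ different path variances, so listing extreme points takes time $O((m+n\log n)n^p)$. Corollary 1 leaves open whether the factor $m$ is needed.

## Appendix

*Proof of Proposition 3.* Put $D=2^k$, $R=kD$ and $\delta_j=E^{-j}$, so that $E\ge64R$. View a block as $k$ digits in $\{0,\dots,D-1\}$. For a string $\xi$ of $j\le k$ digits, let $\omega_\xi=1+\sum_{i=1}^j\xi_i\delta_i$. For fixed $j$, these are distinct multiples of $\delta_j$ in $[1,3/2]$.

For $0\le j\le k$ and $|\psi|\le\delta_j/2$, we construct a layered graph $S_j(\psi)$ whose entries and exits are both numbered $0,\dots,(k-j)D$. It will have two properties.

1. For each entry $u$ and each string $\xi$ of $j$ digits, a *designated* path from entry $u$ to exit $u$ has cost $(\lambda-\omega_\xi-\psi u)^2$.
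2. The cost of every other path from an entry to an exit has leading coefficient 1 and is everywhere at least $\delta_j^2/16$.

The graph $S_0(\psi)$ joins each entry $u$ to exit $u$ by an arc of weight $(\lambda-1-\psi u)^2$.

For $j\ge1$, write $\delta=\delta_j$, $\psi_1=2(\psi-\delta)$ and $\psi_2=2\delta$. Both $|\psi_1|$ and $|\psi_2|$ are at most $3\delta\le\delta_{j-1}/2$. Place copies of $S_{j-1}(\psi_1)$, $S_{j-1}(\psi_2)$ and $S_{j-1}(\psi_1)$ in series, with their weights multiplied by $1/4$, $1/2$ and $1/4$. For $0\le u\le(k-j)D$ and $0\le v-u<D$, add two *links of level $j$*:

- one from exit $u$ of the first copy to entry $v$ of the second;
- one from exit $v$ of the second copy to entry $u$ of the third.

Both have weight $-(\psi_1u-\psi_2v)^2/8$. Delete the entries of the first copy and the exits of the third that are numbered above $(k-j)D$.

A path consists of three pieces and two links, say $u\to v$ and $v'\to u'$. Its cost has leading coefficient 1. Suppose first that all three pieces are designated for the same string $\xi$, so that $v'=v$. Split the middle cost into two halves and use the identity

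$$\tfrac14(x-y)^2+\tfrac14(x-y')^2-\tfrac18(y-y')^2=\tfrac12\big(x-\tfrac{y+y'}2\big)^2 .$$

The cost of the path becomes

$$\tfrac12\big(\lambda-\omega_\xi-\psi u-\delta(v-u)\big)^2+\tfrac12\big(\lambda-\omega_\xi-\psi u'-\delta(v-u')\big)^2 .$$

If $u'=u$, we designate this path for $\xi$ extended by the digit $v-u$, which gives property 1. If $u'\ne u$, the two centres differ by $|\delta-\psi|\,|u-u'|\ge\delta/2$, so the cost is at least $\delta^2/16$.

In the remaining cases, all pieces have nonnegative cost, and the two links contribute at least $-2(5\delta R)^2/8\ge-7\delta^2R^2$. A piece that is not designated contributes at least $\delta_{j-1}^2/64\ge64\delta^2R^2$. Two pieces designated for different strings have centres at least $\delta_{j-1}-6\delta R\ge58\delta R$ apart, so together they contribute at least $(58\delta R)^2/8$. Property 2 follows in both cases.

Take $S=S_k(0)$, which gives (a) and (b). Every link of level $j$ on $S_\xi$ has $v-u=\xi_j$, which gives (c).

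The depth of $S$ is $2\cdot3^k-1$, and each layer has at most $R+1$ nodes. A layer is identified by the nested copies containing it, which takes $O(k)$ bits. From this description, the scale factor is a product of at most $k$ factors $1/2$ or $1/4$. The relevant $\psi$ is an explicit sum of at most $k$ signed powers of two, and $|\psi|R\le1$. The path $S_\xi$ enters a copy at the node numbered by the sum of the digits $\xi_j$ over those levels $j$ at which the copy lies in the middle position. These descriptions give (d). □

*Proof of Proposition 4.* (a) We have $1\le\theta_\pi\le\frac32(1-1/N)^{-1}\le2$. If two strings first differ in block $j$, their values differ by at least $N^{1-j}(\Delta-1/N)$. This is at least $4N^{-i}$, since $N\Delta\ge5$.

(b) The empty string is fine by (2). Let $1\le i\le r-1$, and put $Q=N^i$ and $M=2N^2Q$. By (2), $M<\min\{U_1,U_2\}$.

A reduced basis satisfies $\|e_1\|\|e_2\|\le2\det\Lambda_\pi$. If a string $\pi$ of $i$ blocks is not fine, then $\|e_1\|\le2N^2Q^3/(U_1U_2)$. By (4), there are integers $X\ge0$ and $Y$, not both zero, with

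$$X\le MQ/U_2,\qquad|X\theta_\pi U_2+YU_1|\le M.\tag{9}$$

Since $M<U_1$, we have $X\ge1$. Since $M<U_2$ and $1\le\theta_\pi\le2$, we have $1\le-Y\le3XU_2/U_1$.

For fixed $X$ and $Y$, (9) confines $\theta_\pi$ to an interval of length $2M/(XU_2)$. By part (a), at most $2MQ/(XU_2)+1\le3MQ/(XU_2)$ strings have their value in this interval. The number of strings of $i$ blocks that are not fine is therefore at most

$$\sum_{1\le X\le MQ/U_2}\frac{3XU_2}{U_1}\cdot\frac{3MQ}{XU_2}\le\frac{36N^4Q^4}{U_1U_2}\le\frac{36Q}{N^5}.$$

The last step uses $Q\le N^{r-1}$ and $U_1U_2\ge N^{3r+6}$. There are $2^{i\ell}\ge Q/N$ strings in all. Summing over $i$, the fraction of assignments that are not good is at most $36r/N^4\le1/N$. □

*Proof of Proposition 5.* Put $\kappa=1/h$. Write $w_\xi=\kappa\lambda^2+x_\xi\lambda+y_\xi$, where $|x_\xi|,|y_\xi|\le H$ for a small integer $H$. Since $\Gamma_{\pi\xi}=T_\xi\Gamma_\pi$, we have

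$$p_\xi=\kappa(\lambda-\omega_\xi)^2+\frac{x_\xi}N(\lambda-\omega_\xi)+\frac{y_\xi}{N^2}\in\Gamma_\pi .$$

We first decompose $p_\xi$, then describe a machine that lists the parts, and finally turn the machine into a network.

*Decomposition.* Let $C\le2^\nu$ be a power of two, to be fixed below, and put $\kappa'=\kappa/C$. For a number $\chi$, let $S^\chi$ be the network $S$ with each weight $q(\lambda)$ replaced by $[\kappa'q(\lambda-\chi)]_\pi$. Let $A_\xi^\chi\in\Gamma_\pi$ be the cost of the path $S_\xi$ in $S^\chi$. By (5),

$$\|A_\xi^\chi-\kappa'(\lambda-\omega_\xi-\chi)^2\|\le2\cdot3^kN^{-2}.\tag{10}$$

Let $J=\{j\in\mathbb Z:N^{-2}\le2^j\le H/N\}$, so that $|J|=O(\nu)$. The binary expansion of $x_\xi/N$ gives numbers $c_j\in\{0,\pm1\}$, depending on $\xi$, with $|x_\xi/N-\sum_{j\in J}c_j2^j|\le N^{-2}$. Put $\chi_j=-c_j2^j/(2\kappa')$. Then

$$\kappa'(\lambda-\omega_\xi-\chi_j)^2=\kappa'(\lambda-\omega_\xi)^2+c_j2^j(\lambda-\omega_\xi)+\kappa'\chi_j^2.\tag{11}$$

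Define the residual

$$d_\xi=p_\xi-(C-|J|)A_\xi^0-\sum_{j\in J}A_\xi^{\chi_j}.\tag{12}$$

It lies in $\Gamma_\pi$ and has leading coefficient zero, so $d_\xi\in\Lambda_\pi$. By (10) and (11),

$$\|d_\xi\|\le CH_1N^{-2},\qquad\text{where}\quad H_1=2+H+|J|hH^2+2\cdot3^k .$$

Write $d_\xi=n_1e_1+n_2e_2$ in the reduced basis. By the angle condition, each of the two terms has norm at most $2\|d_\xi\|$.

Call a vector $\pm2^je_1$ or $\pm2^je_2$, with integer $j\ge0$, a *correction* if its norm is at most $2CH_1N^{-2}$. The binary expansions of $n_1$ and $n_2$ express $d_\xi$ as a sum of $O(\nu)$ corrections. Call 0 and the numbers $\pm2^j/(2\kappa')$, $j\in J$, *shifts*. Every shift and every correction has a name of $O(\log\nu)$ bits.

*The machine.* Consider a deterministic machine that has $\varphi$, the parameters, $\pi$, $a$ and $\log C$ as read-only input, and that obtains bits of $\xi$ by queries. It rejects if $\xi$ is not admissible. Otherwise it announces the names of the $|J|$ shifts $\chi_j$ and of the corrections summing to $d_\xi$, and accepts. Each step makes at most one query or announcement.

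All the quantities above are easy. In particular, $A_\xi^\chi$ is a sum of fewer than $2\cdot3^k$ easy terms. The number $C$ enters only as an operand of $O(\nu)$ bits. Hence the machine uses space $O(g)$ with a constant *independent of $C$*, and it halts within a small number $C_0$ of steps that is also independent of $C$.

Now fix $C$ to be the least power of two with $C\ge C_0$. Then $C$ is small, and $|J|\le C\le2^\nu$. Let the machine idle after accepting, so that accepting runs have exactly $C$ steps.

*The network.* The network has $C$ stages, one for each step. The nodes between stages are the configurations of the machine within its space bound, and the first node is the initial configuration.

In each stage, every configuration is followed by its own copy of $S^0$, or of $S^\chi$ if its step announces the shift $\chi$. One further arc leads from the end of the copy to the next configuration. The weight of this arc is the announced correction if there is one, and zero otherwise.

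If the step queries a bit of $\xi$, we duplicate the part of the copy after the corresponding layer of Proposition 3(c), so that the nodes remember the label used. The two ends lead to the successor configurations for the two answers. A step gets no arcs if it rejects, exceeds the space bound, or announces an invalid name. After stage $C$, the accepting configurations are joined to the last node by arcs of weight zero.

We reserve two copies of the nodes of $S$ for every configuration in every stage. The layers are then independent of $\pi$ and $a$. Finding an arc and its weight requires one step of the machine and a constant number of easy operations. All leading coefficients are multiples of $\kappa'4^{-k}$. This proves (c).

*The costs.* Every path crosses $C$ copies of $S$, so its cost has leading coefficient $C\kappa'=\kappa$. Suppose that it follows $S_\xi$ for the same block $\xi$ in all copies. Then it traces the true run of the machine on $\xi$. Such a path exists exactly when $\xi$ is admissible, and its cost is $p_\xi$ by (12). This proves (a).

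Any other path has a cost of the form

$$\sum_{j=1}^C\kappa'q_j(\lambda-\chi'_j)+e(\lambda).$$

Here the $q_j$ are path costs of $S$, and the shifts satisfy $|\chi'_j|\le2^{O(g)}/N\le\Delta/4$. The linear polynomial $e$ collects the rounding errors and the corrections, so $\|e\|\le2^{O(g)}N^{-2}$.

All terms of the sum are nonnegative. If some copy is crossed by a path other than the $S_\xi$, its term is at least $\kappa'\Delta^2/16$. Otherwise two terms are squares whose centres differ by at least $\Delta/2$, and they sum to at least $\kappa'\Delta^2/8$. In both cases the sum is everywhere at least $\kappa'\Delta^2/16$.

Write the sum as $\kappa\lambda^2+x\lambda+y$. Its minimum is $y-x^2/(4\kappa)$, and both $|x|$ and $1/\kappa$ are small. Adding $e$ therefore changes the minimum by at most $2^{O(g)}N^{-2}$, which is at most $\kappa'\Delta^2/32$ by (3). The cost is thus everywhere at least $\kappa'\Delta^2/32$, which proves (b). □
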